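# A Sharp Threshold for Identifying Finite Logit Mixtures from One Vector of Market Shares with Log-Concave Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric mixture of logit models can be fit to a single vector of market shares and then used to predict substitution. When every product is an extreme point of the convex hull of the features, degenerate customer types fit such data exactly, whatever the truth may be. We prove a converse. Draw the features of $n$ products independently from any log-concave density on $\mathbb R^D$, and suppose that at least $n^\delta$ products are not extreme. Consider a mixture of $K$ logit types, each with utilities spanning at most $T$, where $T+K\log(2DK)\le c_\delta\log n$. For large $n$, with high probability, every such mixture is the *only* mixing distribution that generates its shares. The competing distributions are unrestricted, and the true types need not be separated. Recovery is stable, uniformly over all assortments within the hull. Infinitely supported distributions with bounded utility ranges are recovered approximately. Identification therefore has a sharp threshold in the catalog size, which for Gaussian features is $D=2e\log n$.

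**Key words:** mixture of logit, nonparametric identification, market shares, boundary types, random polytopes

## 1. Introduction

Firms estimate choice models to learn how customers substitute among products. Substitution is observed when the assortment changes, but often a firm has offered only one assortment. Its data then consist of one market share for each product.

Jagabathula, Subramanian and Venkataraman (2020), henceforth JSV, give evidence that this can be enough. Their conditional gradient (CG) estimator searches over all mixtures of logit models. The search includes the limiting *boundary types*, which screen out products before choosing. Fit to the shares of 93 sushi varieties with five features, the estimator predicts demand on new assortments better than a latent class benchmark. In a related assortment experiment it earns about 23% more revenue.

Their theory gives reason to doubt that such success is possible. If every product is an extreme point of the feature hull, the estimator matches *any* share vector by assigning one boundary type to each product (JSV, Theorem 4). Such a fit says nothing about substitution. Even when some products are not extreme, there are only $n$ equations for an infinite-dimensional unknown, and boundary types can add demand freely to every extreme product.

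We ask when one share vector determines the mixing distribution. For log-concave features and finite mixtures with moderate utilities, we show that the obstruction found by JSV is essentially the only one. A vanishing fraction of non-extreme products suffices to determine every type and every proportion exactly.

**Summary of key results.** Throughout, features are independent draws from a log-concave density, the model is correctly specified, and statements hold with high probability for large $n$.

1. *Exact recovery.* Suppose $n^\delta$ products are not extreme. A mixture of $K$ logit types with utility ranges at most $T$ is then identified among all mixing distributions, provided $T+K\log(2DK)\le c_\delta(\log n+n^{\delta/(4D)})$. The prediction error on every assortment within the hull is linear in the error of fit (Theorem 1).

2. *General mixing distributions.* For the same catalogs, any mixing distribution with utility ranges at most $T$ is recovered approximately, with an explicit error bound on its low-dimensional projections (Theorem 2).

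3. *A sharp threshold.* Each feature density has a critical catalog size $n_*$. No mixture of logit types is identified when $n\ll n_*$, and the two results above apply when $n\ge n_*^{1+\eta}$ (Theorem 3). For Gaussian features the transition is at $D=2e\log n$. With more features than that, the shares permit almost any substitution pattern on a given small set of low-share products (Theorem 4).

4. *Guarantees for the CG estimator.* Under the conditions of item 1, a sufficiently accurate solution of JSV's program has prediction error and assortment regret of order $N^{-1/2}$ from $N$ sales, with a constant that depends on $n,D,K,T$ (Corollary 1).

## 2. Relevant literature

Our results relate to three lines of work.

**Nonparametric mixtures of logit models.** Fox et al. (2012) prove identification when features vary over an open set. Fox et al. (2011) estimate the mixing distribution on a fixed grid. Li et al. (2026) obtain rates for a sieve likelihood estimator with binary responses and bounded candidate types. These papers use many choice situations, while we have one.

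Berry et al. (2004) and Lu et al. (2023) let the number of products grow, with parametric and sieve models respectively. They allow unobserved product quality, which we do not. Lu et al. use the fact that shares within a market depend on the features through one common function, and we start from the same fact. Chang et al. (2022) study when geometric independence of the features lets mixed logit fit all random utility data. To our knowledge, no earlier result gives exact identification against unrestricted competitors from one market with random multivariate features, or a threshold for it.

**Recovery of positive measures.** On the line, a positive measure with $K$ atoms is determined by $2K+1$ moments from a Chebyshev system (Karlin and Studden 1966, de Castro and Gamboa 2012). Schiebinger et al. (2018) and Wu and Yang (2020) also use positivity to avoid separation conditions. We borrow their device of a nonnegative polynomial that vanishes on the true support, together with interpolation in the style of Kergin (1980). In several dimensions our measurements do not form a Chebyshev system. We must also control competitors at infinity.

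**Random polytopes.** The constant $2e$ appears in the neighborliness threshold for Gaussian polytopes of Donoho and Tanner (2009). We claim no novelty for the point at which convex position fails. Our contribution is that identification begins there.

## 3. Problem Setup and Formulation

The catalog consists of $n$ products with features $z_1,\dots,z_n$, drawn independently from a log-concave density $\rho$ on $\mathbb R^D$. Examples are Gaussian densities and uniform densities on convex bodies. Let
$$\mathcal Z=\operatorname{conv}\{z_1,\dots,z_n\},\qquad B=\mathcal Z-\mathcal Z .$$
Let $I$ be the set of products that are not extreme points of $\mathcal Z$, and let $m=|I|$. Almost surely these products lie in the interior of $\mathcal Z$. One can compute $m$ by solving $n$ linear programs.

A *logit type* $\omega\in\mathbb R^D$, offered a finite set $S\subset\mathbb R^D$, chooses from $E\subseteq S$ with probability
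$$f_{E,S}(\omega)=\frac{\sum_{x\in E}e^{\omega^\top x}}{\sum_{x\in S}e^{\omega^\top x}} .$$
Its *spread* is $\|\omega\|=\max_{j,l}\omega^\top(z_j-z_l)$, the norm dual to $B$. A *boundary type* $(\omega_0,\theta)$, with $\theta\neq0$, is the limit of the logit types $\omega_0+r\theta$ as $r\to\infty$. It considers only the maximizers of $\theta^\top x$. By Theorem 2 of JSV, these two kinds of types exhaust their search space.

A *mixing distribution* $Q$ is any probability distribution over types of both kinds. Write $f_j$ for a type's probability of choosing $j$ from the full catalog, and $g_j(Q)=\int f_j\,dQ$ for the market share. Given the true distribution $Q_0$, define the misfit and the prediction error of $Q$ by
$$\varepsilon(Q)=n\max_j|g_j(Q)-g_j(Q_0)|,\qquad
\mathsf{err}(Q)=\sup_{E\subseteq S\subset\mathcal Z}\Big|\int f_{E,S}\,d(Q-Q_0)\Big| .$$
The supremum covers finite assortments of any size, including new products with features in $\mathcal Z$. We call $Q_0$ *identified* if $\varepsilon(Q)=0$ implies $Q=Q_0$.

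### 3.1. Two simple cases

If $m=0$, each product is the sure choice of some boundary type. Boundary types then generate every share vector, so no distribution over logit types is identified.

Suppose instead that some product $i$ is interior and that $Q_0$ is a single logit type $\omega_0$, with shares $y$. Write $z_i=\sum_j\lambda_jz_j$ with positive weights on all extreme products. By convexity of the exponential, every type satisfies $f_i/y_i\le\sum_j\lambda_jf_j/y_j$, with equality only at $\omega_0$. Both sides integrate to one under any $Q$ that fits the shares. Hence $Q=Q_0$.

This argument uses an arithmetic-geometric mean certificate, as in Chandrasekaran and Shah (2016). It can isolate only one type, so heterogeneous populations need a different method.

### 3.2. Our approach: shares as samples of a Laplace transform

Translating all features does not change choices, so we may place the origin at any interior point of $\mathcal Z$. On the logit types of $Q$, define
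$$d\nu_Q(\omega)=\frac{n\,dQ(\omega)}{\sum_le^{\omega^\top z_l}},\qquad L_Q(z)=\int e^{\omega^\top z}\,d\nu_Q(\omega).$$
Let $\beta_j/n$ be the share that product $j$ receives from boundary types. Then
$$n\,g_j(Q)=L_Q(z_j)+\beta_j,\qquad \beta_j\ge0,\qquad \beta_j=0\ \text{ for } j\in I. \tag{1}$$
By convexity, every positive measure $\nu$ satisfies
$$\Big|\int e^{\omega^\top(x+\mathrm iy)}d\nu\Big|\le\max_j\int e^{\omega^\top z_j}d\nu\qquad(x\in\mathcal Z,\ y\in\mathbb R^D). \tag{2}$$

The two kinds of products thus play different roles. Extreme products give only upper bounds on $L_Q$, but by (2) these bounds hold on a complex domain. Interior products give exact values of $L_Q$. The next result shows that these values control a bounded holomorphic function.

Fix $\delta\in(0,1)$ and set
$$h=\log n+n^{\delta/(4D)},\qquad \mathcal U=\operatorname{int}\mathcal Z+\mathrm i\operatorname{int}B\subset\mathbb C^D .$$
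Unless stated otherwise, constants depend only on $\delta$. In particular, they do not depend on $D$ or $\rho$.

PROPOSITION 1 **(Sampling inequality).** *There are constants $a\in(0,1)$ and $C_1\ge1$ such that, for $n\ge C_1$, the following holds with probability at least $1-2/n$. If $m\ge n^\delta$, there is a point $w\in\operatorname{int}\mathcal Z$ with this property. Let $\Delta$ be holomorphic on $\mathcal U$ and real at real points, with $|\Delta|\le1$ on $\mathcal U$ and $|\Delta(z_j)|\le\varepsilon$ for $j\in I$. Then, for all $k\ge0$ and $b_1,\dots,b_k\in B$,*
$$|\partial_{b_1}\cdots\partial_{b_k}\Delta(w)|\le C_1\,(C_1Dk)^k\,(\varepsilon+e^{-h})^a, \tag{3}$$
*where $0^0=1$.*

The proof is in Appendix A.2. We call the catalog *$\delta$-informative* if $n\ge C_1$, $m\ge n^\delta$ and such a point $w$ exists. Except on an event of probability $2/n$, one can check this by counting the non-extreme products.

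## 4. Theoretical analysis of identification

### 4.1. Exact recovery of finite mixtures

THEOREM 1 **(Exact and stable recovery).** *There are constants $c,C>0$ such that the following holds for every $\delta$-informative catalog. Let $Q_0$ be supported on at most $K$ logit types of spread at most $T$, where $T\ge1$ and*
$$\chi:=T+K\log(2DK)\le c\,h .$$
*Then $Q_0$ is identified. Moreover, every mixing distribution $Q$ satisfies*
$$\mathsf{err}(Q)\le e^{C\chi}\,\varepsilon(Q).$$

The restrictions apply only to the truth. The competitor $Q$ may have infinitely many types, unbounded tastes and boundary types. The true types may be arbitrarily close together, and their proportions may be arbitrarily small.

For fixed $D$, the theorem allows polynomially many types. When $D$ is of order $\log n$, it allows $K$ of order $\log n/\log\log n$ and $T$ of order $\log n$. For comparison, with standard Gaussian features and $D=O(\log n)$, a taste vector of bounded Euclidean length has spread $O(\sqrt{\log n})$.

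The proof, in Appendix A.3, bounds $\Delta=L_Q-L_{Q_0}$ by a fraction of itself. Proposition 1 makes the low moments of $\nu_Q-\nu_{Q_0}$ small relative to $\sup|\Delta|$. Since $\nu_Q$ is positive and $\nu_{Q_0}$ has $K$ atoms, moments of order up to $2K$ control all types of moderate spread. These types then account for almost all of each product's share. Little demand is left for the remaining types, and (2) extends that bound to $\mathcal U$. With exact shares, this forces $\Delta=0$.

### 4.2. Recovery of general mixing distributions

By Carathéodory's theorem, every attainable share vector is generated by finitely many types. An infinitely supported $Q_0$ is therefore never exactly identified. It can still be recovered approximately.

Call a measurable function $\psi$ from types to $[0,1]$ an *$s$-dimensional test* if, on logit types, it is a 1-Lipschitz function of $(\omega^\top b_1,\dots,\omega^\top b_s)$ for some $b_1,\dots,b_s\in B$. Its values on boundary types are arbitrary. One example is the indicator of the boundary types. Another is $f_{E,S}$ for $S\subset\mathcal Z$ with $|S|\le s+1$.

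THEOREM 2 **(Approximate recovery).** *Suppose the catalog is $\delta$-informative, and let $Q_0$ be any distribution over logit types of spread at most $T$, where $T\ge1$. Let $Q$ be any mixing distribution with $\varepsilon(Q)\le1/8$, and set $J=\min\{h,\log(1/\varepsilon(Q))\}$. Then every $s$-dimensional test satisfies*
$$\Big|\int\psi\,d(Q-Q_0)\Big|\le C_{\delta,s}\,\frac{T\log(DJ)}{J}.$$

The proof is in Appendix A.4. For $D=O(\log n)$ and $\varepsilon(Q)\le n^{-\delta}$, the error is $O(T\log\log n/\log n)$. For fixed $D$ and $T$ and exact shares, it decays polynomially in $n$.

### 4.3. The identification threshold

Let $n_*=n_*(\rho)$ be the smallest catalog size at which $\mathbb P(m=0)\le1/2$.

THEOREM 3 **(Sharp threshold).** *Let $\rho$ be any log-concave density, and let $\eta\in(0,1)$.*

*(i) With probability at least $1-2n/n_*$, no distribution over logit types is identified.*

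*(ii) If $n\ge n_*^{1+\eta}$ and $n\ge C_\eta$, the catalog is $(\eta/3)$-informative with probability at least $1-3/n$. Theorems 1 and 2 then apply.*

For Gaussian features we can locate the threshold and describe how severe the failure is.

THEOREM 4 **(Gaussian features).** *Let $\rho$ be Gaussian, and let $\eta\in(0,1)$.*

*(i) Fix a set $S$ of $s$ products, and suppose $D-s\ge(1+\eta)\,2e\log n$. With probability at least $1-2n^{-\eta}$, the following holds for every share vector $y$ and every distribution $\pi$ over rankings of $S$. Some mixture of boundary types generates $y$ exactly, and its choice probabilities on every nonempty subset of $S$ are within $\sum_{j\in S}y_j$ of those of $\pi$ in total variation.*

*(ii) If $D\le(1-\eta)\,2e\log n$ and $n\ge C_\eta$, the catalog is $(\eta/2)$-informative with probability at least $1-4/n$.*

Both proofs are in Appendix A.5. The critical size is about $e^{D/(2e)}\approx1.2^D$. Asymptotically, each additional feature calls for 20% more products.

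## 5. Predictive and decision accuracy of the CG estimator

Suppose we observe the empirical shares $\hat y$ of $N$ independent purchases from the catalog. JSV minimize either of the losses
$$\mathsf{SQ}(Q)=\tfrac12\sum_j(g_j(Q)-\hat y_j)^2,\qquad \mathsf{NLL}(Q)=-\sum_j\hat y_j\log g_j(Q).$$

COROLLARY 1 **(Predictions and decisions).** *Assume the conditions of Theorem 1. Let $\hat Q$ minimize $\mathsf{SQ}$ to within $4/N$, or $\mathsf{NLL}$ to within $n/N$, over all mixing distributions. Then, given the catalog,*
$$\mathbb E\,\mathsf{err}(\hat Q)\le e^{C\chi}\,n/\sqrt N .$$
*If prices lie in $[0,r_{\max}]$, an assortment that is optimal under $\hat Q$ loses at most $2r_{\max}\mathsf{err}(\hat Q)$ in true expected revenue. This holds under any constraints on the assortment.*

The proof is in Appendix A.6. By Theorem 1 of JSV, $N$ iterations of their algorithm with exact support finding steps meet the tolerance for $\mathsf{SQ}$. The estimator does not need to know $K$ or $T$.

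## 6. Extension: binary features

The sushi data include a binary feature, so their feature distribution is not log-concave. Group the products by the values of their binary features. For a group $G$, let $Q^G$ be the distribution of types among its buyers, with the binary coordinates dropped.

PROPOSITION 2. *Let $Q_0$ be a finite mixture of logit types.*

*(i) Its shares are also generated by a mixture in which each type considers only one group.*

*(ii) Suppose that group $G$, viewed as a catalog in the continuous features, and $Q_0^G$ satisfy the conditions of Theorem 1. Then $Q^G=Q_0^G$ for every $Q$ that generates the true shares.*

The proof is in Appendix A.7. Part (i) uses the construction behind Theorem 5 of JSV. One market can therefore reveal substitution within a group, but it cannot show that any substitution occurs between groups.

## 7. Conclusions

For log-concave features, the number of non-extreme products governs what one share vector reveals. With none, no mixture of logit types is identified. With $n^\delta$ of them, all finite mixtures of moderate complexity are identified, although the estimator searches over every mixing distribution.

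The results have three limitations. We have not optimized the constants, so the theorems do not certify a catalog as small as the sushi data. We assume that there is no unobserved product quality. We also leave open the exact number of non-extreme products needed to identify $K\ge2$ types.

## Appendix A: Proofs of theoretical results

### A.1. Results used from the literature

**(F1) Nets** (Blumer et al. 1989). Consider a class of sets of VC dimension at most $V$, and let $t,p\in(0,1/2)$. An independent sample of size at least $Ct^{-1}(V\log(1/t)+\log(1/p))$ meets every set in the class of probability at least $t$, except with probability $p$. Here $C$ is absolute. The positivity sets of a $V$-dimensional space of functions have VC dimension at most $V$.

**(F2) Propagation of smallness.** Let $U\subset\mathbb C$ be a domain containing a compact real interval $Y$ and a compact set $F$. There are $C$ and $\kappa>0$ with the following property. If a holomorphic function is bounded by $1$ on $U$, and by $t$ on a subset of $Y$ of at least half its length, then it is bounded by $Ct^\kappa$ on $F$. See Apraiz and Escauriaza (2013) for discs. The general case follows by chaining discs with the three-circles theorem.

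**(F3) Depth.** Let $\operatorname{depth}(x)$ be the infimum of the $\rho$-probabilities of half-spaces containing $x$. For log-concave $\rho$, we have $\mathbb E\operatorname{depth}(z_1)\le e^{-c_0D}$ with $c_0>0$ absolute. Brazitikos et al. (2024) prove this with a dependence on the isotropic constant, which is bounded by Klartag and Lehec (2025).

**(F4) Gaussian volumes.** Let $A\subset\mathbb R^n$ be compact and convex. Let $G$ be a $d\times n$ standard Gaussian matrix and $g$ a standard Gaussian vector. Then $\mathbb E\operatorname{vol}_d(GA)$ is at most the volume of the $d$-dimensional ball of radius $\mathbb E\max_{x\in A}g^\top x$. This combines Tsirelson's (1986) formula for the intrinsic volumes $V_d$ with the inequality $V_d\le V_1^d/d!$ (McMullen 1991).

### A.2. Proof of Proposition 1: Sampling inequality

**Step 1: reductions.** If $z_1$ is not extreme, every half-space containing it contains another product. By (F3), $\mathbb P(m\ge1)\le n^2e^{-c_0D}$. This is at most $1/n$ when $D>C_0\log n$, where $C_0=3/c_0$. So assume $D\le C_0\log n$.

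Let $\bar\rho=\sup\rho$. Integrating $\sqrt{\rho(z)\rho(x)}\le\rho((z+x)/2)$ over $z$ and taking the supremum over $x$ gives $\int\sqrt{\rho\bar\rho}\le2^D$. With $H=2D+4\log n$, it follows that
$$\mathbb P\big(\rho(z_1)<e^{-H}\bar\rho\big)\le2^De^{-H/2}\le n^{-2}.$$
Except with probability $1/n$, we therefore have $\rho\ge e^{-H}\bar\rho$ at all extreme products, and hence on $\mathcal Z$.

Condition on the indices and features of the extreme products. Assume that this bound holds and that $m\ge n^\delta$. The products in $I$ are then independent draws from $\mu$, the normalized restriction of $\rho$ to $\mathcal Z$.

For $y\in\mathcal Z$ and measurable $E\subseteq\mathcal Z$, log-concavity gives $\mu((1-t)E+ty)\ge(1-t)^De^{-tH}\mu(E)$. Set $\gamma=\delta/(80(C_0+1))$ and $q=n^{-\delta/10}$. Then
$$\mu\big((1-t)E+ty\big)\ge q\,\mu(E)\qquad(0\le t\le2\gamma). \tag{EC.1}$$

**Step 2: choice of $w$.** Let $x_0$ be the centroid of $\mathcal Z$. The classical inclusion $x_0-\mathcal Z\subseteq D(\mathcal Z-x_0)$ gives $x_0+B/(D+1)\subseteq\mathcal Z$.

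For each $z\in\mathcal Z$, the set $W_z=(1-2\gamma)\mathcal Z+\gamma z+\gamma x_0$ has measure at least $q$, by (EC.1). By Fubini's theorem, some $w$ satisfies $\mu\{z:w\in W_z\}\ge q$. Translate so that $w=0$, and let $r=\gamma/(D+1)$. The relation $0\in W_z$ implies both $rB\subseteq\mathcal Z$ and $-\gamma z\in\mathcal Z$. Define the convex set
$$A=(1-\gamma)\big(\mathcal Z\cap(-\gamma^{-1}\mathcal Z)\big).$$
Using (EC.1) once more, we obtain
$$\mu(A)\ge q^2,\qquad \tfrac r2B\subseteq A,\qquad tA\subseteq\mathcal Z\ \text{ for }-\gamma\le t\le1+\gamma. \tag{EC.2}$$

**Step 3: polynomial approximation on $A$.** Let $d$ be the largest integer with $\binom{D+d}{D}\le n^{\delta/4}$. The bound $\binom{D+d}D\le(d+1)^D$ gives $d\ge n^{\delta/(4D)}-2$. The bound $\binom{D+d}D\le(e(1+D/d))^d$, with $D\le C_0\log n$, gives $d\ge c\log n$. Hence $d\ge c'h$ for large $n$.

Let $\phi$ map the unit disc conformally onto the rectangle $\{-\gamma<\operatorname{Re}t<1+\gamma,\ |\operatorname{Im}t|<1\}$, with $\phi(0)=0$. Let $u_0=\phi^{-1}(1)$. For $z\in A$, (EC.2) shows that $\phi(u)z\in\mathcal U$ on the disc. Therefore
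$$\Delta(\phi(u)z)=\sum_{i\ge0}p_i(z)u^i,\qquad|p_i(z)|\le1 .$$
By the chain rule, $p_i$ is a polynomial in $z$ of degree at most $i$. The polynomial $p=\operatorname{Re}\sum_{i\le d}p_iu_0^i$ thus satisfies
$$\sup_A|\Delta-p|\le\tau:=\frac{|u_0|^{d+1}}{1-|u_0|}\le Ce^{-ch}.$$

**Step 4: $\Delta$ is small on most of $A$.** Apply (F1) to the sets $\{z\in A:P(z)>0\}$ with $\deg P\le d$. Except with probability $1/n$, each such set of measure at least $n^{-\delta/2}$ contains a product of $I$. This event does not depend on $\Delta$.

At the products of $I$ that lie in $A$, we have $|p|\le\varepsilon+\tau$. Taking $P=\pm p-\varepsilon-\tau$ shows that
$$E=\{z\in A:|\Delta(z)|>\varepsilon+2\tau\}\quad\text{has}\quad\mu(E)\le2n^{-\delta/2}.$$

**Step 5: $\Delta$ is small near the origin.** Fix $y\in\frac r4B$. Draw $z$ from $\mu(\cdot\mid A)$ and $t$ uniformly from $[\gamma/2,\gamma]$. The point $(1-t)z+ty$ lies in $A$. By (EC.1) and (EC.2), it lies in $E$ with probability at most $2n^{-\delta/2}q^{-3}<1/2$. So, for some $z\in A$, the function $t\mapsto\Delta((1-t)z+ty)$ is bounded by $\varepsilon+2\tau$ on half of $[\gamma/2,\gamma]$.

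This function is holomorphic on $\{0<\operatorname{Re}t<1+\gamma/2,\ |\operatorname{Im}t|<1\}$. Indeed, $y$ is interior to $\mathcal Z$, we have $y-z\in B$, and
$$y+\tfrac\gamma2(y-z)=\tfrac12(2+\gamma)y+\tfrac12(-\gamma z)\in\mathcal Z .$$
By (F2) with $F=\{1\}$, we get $|\Delta(y)|\le C(\varepsilon+2\tau)^\kappa$.

For $b\in B$, the function $t\mapsto\Delta(trb/4)$ is holomorphic on $|t|<4$ and obeys this bound on $[-1,1]$. We may assume $\varepsilon\le1$. A second use of (F2) bounds the function by $C(\varepsilon+e^{-h})^a$ on $|t|\le1$, for some $a\in(0,1)$. Cauchy's estimate gives
$$|\partial_b^k\Delta(0)|\le C\,k!\,(4/r)^k(\varepsilon+e^{-h})^a .$$
Polarization extends this to mixed derivatives at the cost of a factor $k^k/k!$, which proves (3). □

### A.3. Proof of Theorem 1: Exact and stable recovery

Place the origin at $w$, so that $\mathcal Z\subseteq B$. Write $\nu=\nu_Q$, $\nu_0=\nu_{Q_0}$, $\sigma=\nu-\nu_0$, $\Delta=L_Q-L_{Q_0}$ and $\varepsilon=\varepsilon(Q)$. By (1) and (2), $\Delta$ is bounded and holomorphic on $\operatorname{int}\mathcal Z+\mathrm i\mathbb R^D$. Also $|\Delta(z_j)|\le\varepsilon$ for $j\in I$. Let $M=\sup_{\mathcal U}|\Delta|$.

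If $M=0$, uniqueness of Laplace transforms gives $\nu=\nu_0$. The logit part of $Q$ is then $Q_0$, which has mass one, so $Q=Q_0$.

Assume from now on that $M>0$. Set
$$x=\varepsilon/M+e^{-h},\qquad\xi=C_1Mx^a .$$
Applying (3) to $\Delta/M$ gives
$$\Big|\int\prod_{i=1}^k(\omega^\top b_i)\,d\sigma\Big|\le(C_1Dk)^k\,\xi\qquad(b_1,\dots,b_k\in B). \tag{EC.3}$$
Let $\mathcal N=\{\omega:\|\omega\|\le T+1\}$.

LEMMA EC.1. *Let $\varphi$ be holomorphic near $\mathcal W=\{\|\operatorname{Re}\omega\|\le T+2,\ \|\operatorname{Im}\omega\|\le1\}$, with $|\varphi|\le e^{T+3}$ on $\mathcal W$. Then $|\int_{\mathcal N}\varphi\,d\sigma|\le\Lambda\xi$, where $\Lambda=e^{C\chi}$.*

*Proof.* By Auerbach's lemma, there is a basis $b_1,\dots,b_D\in B$ whose dual basis vectors have spread at most one. Use the coordinates $\omega^l=\omega^\top b_l$, with associated norms $|\cdot|_1$ and $|\cdot|_2$. Then $|\omega^l|\le\|\omega\|\le|\omega|_1$. By Cauchy's estimate, all partial derivatives of $\varphi$ of order at most $2K$ are bounded on $\mathcal N$ by $A_0=e^{T+3}(2K)^{2K}$.

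Let $\omega_1,\dots,\omega_K$ be the true types, repeated if necessary. Let $v_1,\dots,v_{2K}$ list each of them twice. On $\mathcal N$,
$$\varphi(\omega)=\varphi(v_1)+\sum_l(\omega^l-v_1^l)\varphi_l(\omega),\qquad
\varphi_l(\omega)=\int_0^1\partial_l\varphi\big(v_1+t(\omega-v_1)\big)dt .$$
The derivatives of $\varphi_l$ up to order $2K-1$ are again bounded by $A_0$. Expand each $\varphi_l$ at $v_2$, and continue through $v_{2K}$. This yields a polynomial
$$p(\omega)=\sum_{k<2K}\ \sum_{l_1,\dots,l_k}c_{l_1\dots l_k}\prod_{i\le k}(\omega^{l_i}-v_i^{l_i}),\qquad|c_{l_1\dots l_k}|\le A_0,$$
such that, on $\mathcal N$,
$$|\varphi-p|\le A_0\prod_{i\le2K}|\omega-v_i|_1\le A_0R(\omega),\qquad R(\omega):=\prod_{k\le K}D\,|\omega-\omega_k|_2^2 .$$
Outside $\mathcal N$, each $|\omega-v_i|_1$ is at least one, so $|p|\le2KA_0R$. Hence $|\varphi\mathbf 1_{\mathcal N}-p|\le2KA_0R$ everywhere.

Let $\Gamma=2C_1DK+T$. By (EC.3), a product of at most $2K$ factors $\omega^l-v_i^l$ has $\sigma$-integral at most $\Gamma^{2K}\xi$ in absolute value. Thus $|\int p\,d\sigma|\le2KA_0(D\Gamma)^{2K}\xi$. Since $R$ vanishes on the support of $\nu_0$,
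$$\int R\,d(\nu+\nu_0)=\int R\,d\sigma\le(D\Gamma)^{2K}\xi .$$
It follows that $|\int_{\mathcal N}\varphi\,d\sigma|\le4KA_0(D\Gamma)^{2K}\xi$. The prefactor is at most $e^{C\chi}$, because $K\log T\le T+K\log K$. □

**Claim 1:** *For every product $j$,*
$$\int_{\mathcal N^c}e^{\omega^\top z_j}d\nu+\beta_j\le\varepsilon+\Lambda\xi .$$

By (1), the left side equals $n(g_j(Q)-g_j(Q_0))-\int_{\mathcal N}e^{\omega^\top z_j}d\sigma$. Lemma EC.1 bounds the last integral.

**Claim 2:** $M\le e^{C'\chi}\varepsilon$.

For $z\in\mathcal U$, write
$$\Delta(z)=\int_{\mathcal N}e^{\omega^\top z}d\sigma+\int_{\mathcal N^c}e^{\omega^\top z}d\nu .$$
Lemma EC.1 bounds the first term by $\Lambda\xi$. Claim 1 and (2) bound the second by $\varepsilon+\Lambda\xi$. So $M\le\varepsilon+2\Lambda\xi$.

Dividing by $M$ gives $1\le x+2C_1\Lambda x^a$. Hence $x\ge(3C_1\Lambda)^{-1/a}\ge2e^{-C'\chi}$ for a suitable constant $C'$. Take $c=1/C'$ in the theorem, so that $e^{-h}\le e^{-C'\chi}$. Then $\varepsilon/M\ge e^{-C'\chi}$, as claimed.

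In particular, $M>0$ forces $\varepsilon>0$. This proves that $Q_0$ is identified.

**Claim 3:** $\mathsf{err}(Q)\le\varepsilon+2\Lambda\xi$.

Fix $E\subseteq S\subset\mathcal Z$. On $\mathcal W$, each term in the denominator of $f_{E,S}$ has argument in $[-1,1]$. Therefore $|f_{E,S}|\le1/\cos1<2$ there, and Lemma EC.1 applies to $e^{\omega^\top z_j}f_{E,S}(\omega)$. Claim 1 bounds the contribution of all types outside $\mathcal N$. Together these give
$$n\Big|\int f_jf_{E,S}\,d(Q-Q_0)\Big|\le\varepsilon+2\Lambda\xi .$$
Summing over $j$ and using $\sum_jf_j=1$ proves the claim.

Finally, $\xi\le C_1(M+\varepsilon)$. Claims 2 and 3 then give the stated bound. □

### A.4. Proof of Theorem 2: Approximate recovery

Keep the notation $\nu,\nu_0,\sigma,\Delta,\varepsilon$. Constants may now depend on $s$. The true shares are at most $e^T/n$. By (1) and (2), both $\sup_{\mathcal U}|\Delta|$ and the total mass of $\nu+\nu_0$ are at most $3e^T$.

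Let $k=\lfloor c_2J/\log(DJ)\rfloor$ for a small constant $c_2$. We may assume $k\ge C_2T$ for a large constant $C_2$. Otherwise the asserted bound exceeds one for a suitable $C_{\delta,s}$.

Fix a product $j$, and put $u=(u_0,\dots,u_s)=(\omega^\top z_j,\omega^\top b_1,\dots,\omega^\top b_s)$. By (3), a monomial in $u$ of degree at most $2k$ has $\sigma$-integral at most $Ce^T(2C_1Dk)^{2k}e^{-aJ}$ in absolute value. A polynomial of that degree bounded by one on $[-1,1]^{s+1}$ has absolute coefficient sum at most $C^k$. For small $c_2$, it follows that
$$\Big|\int p(u)\,d\sigma\Big|\le e^{-2k}\sup_{[-1,1]^{s+1}}|p|\qquad(\deg p\le2k). \tag{EC.4}$$

Taking $p=\sum_iu_i^{2k}$ gives $\int|u|_\infty^{2k}d\nu\le Ce^TT^{2k}$. Let $\mathcal C=[-6T,6T]^{s+1}$. By Chebyshev's growth bound along lines, a polynomial of degree at most $2k$ satisfies $|p(u)|\le(|u|_\infty/3T)^{2k}\sup_{\mathcal C}|p|$ outside $\mathcal C$. Combining these facts with (EC.4) yields
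$$\Big|\int_{u\in\mathcal C}p(u)\,d\sigma\Big|\le Ce^{T-2k}\sup_{\mathcal C}|p| .$$

Since $k\ge C_2T$, the Taylor polynomial of $e^{u_0}$ of degree $k$ has error at most $e^{-k}$ on $\mathcal C$. So every polynomial $P$ of degree at most $k$ with $\sup_{\mathcal C}|P|\le2$ satisfies
$$\Big|\int_{u\in\mathcal C}e^{u_0}P(u)\,d\sigma\Big|\le Ce^{-k/2}. \tag{EC.5}$$

Take $P=1$ and use (1), noting that $\varepsilon\le e^{-k}$. This gives
$$\int_{u\notin\mathcal C}e^{u_0}d\nu+\beta_j\le Ce^{-k/2}.$$
By Jackson's theorem, some $P$ of degree at most $k$ approximates $\psi$ on $\mathcal C$ to within $CT/k\le1$. Using this $P$ in (EC.5), we obtain
$$\Big|\int f_j\psi\,d(Q-Q_0)\Big|\le\frac{CT}k\big(g_j(Q)+g_j(Q_0)\big)+\frac Cne^{-k/2}.$$
The sum over $j$ is $O(T/k)$, which is the stated bound. □

### A.5. Proofs of Theorems 3 and 4: The threshold

**Theorem 3(i).** We may assume $n<n_*$. Let $b=\lfloor(n_*-1)/n\rfloor$, so that $b\ge n_*/(2n)$. If $bn$ points are all extreme, so are the points within each of $b$ disjoint blocks of size $n$. Hence $\mathbb P(m=0)^b>1/2$, and $\mathbb P(m\ge1)\le1/b\le2n/n_*$. Section 3.1 completes the argument.

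**Theorem 3(ii).** The catalog contains at least $\lfloor n^{\eta/2}\rfloor$ disjoint blocks of size $n_*$. Independently, each block fails to be in convex position with probability at least $1/2$, and each failure supplies a non-extreme product. By Hoeffding's inequality, $m\ge n^{\eta/3}$ except with probability $1/n$. Now apply Proposition 1. □

For Theorem 4, affine invariance lets us take $\rho$ standard Gaussian.

LEMMA EC.2. *Take at most $n$ independent standard Gaussian points in $\mathbb R^d$, where $d\ge2\log n$. The probability that one of them lies in the convex hull of the origin and the others is at most $(2e\log n/d)^{d/2}$.*

*Proof.* Let $F$ be the hull of the origin and all points but the first. Let $O$ be the centered ball of radius $\sqrt{2\log n}$. The expected maximum of zero and $n-1$ standard Gaussians is at most this radius. By (F4), $\mathbb E\operatorname{vol}F\le\operatorname{vol}O$.

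Let $\phi_d$ be the Gaussian density and $\lambda$ its value on $\partial O$. Then $\int_F(\phi_d-\lambda)\le\int_O(\phi_d-\lambda)$. Taking expectations and applying the Chernoff bound gives
$$\mathbb E\int_F\phi_d\le\int_O\phi_d\le\frac1n\Big(\frac{2e\log n}d\Big)^{d/2}.$$
A union bound finishes the proof. □

**Theorem 4(i).** Apply Lemma EC.2 twice. The first application is to the whole catalog. The second is to the products outside $S$, projected onto the orthogonal complement of the features of $S$. Each fails with probability at most $(1+\eta)^{-e\log n}\le n^{-\eta}$.

When neither fails, all products are extreme. In addition, each $j\notin S$ is the unique maximizer of some $\theta_j$ that is orthogonal to the features of $S$.

Those features are linearly independent, so any ranking of $S$ is induced by some vector $v$. For small $t>0$, the boundary type $(0,\theta_j+tv)$ chooses $j$ from the catalog and follows that ranking on $S$. Divide the mass $y_j$ among these types according to $\pi$. For $j\in S$, put mass $y_j$ on any boundary type that chooses $j$. The resulting mixture generates $y$, and all but a fraction $\sum_{j\in S}y_j$ of it follows $\pi$.

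**Theorem 4(ii).** Let $R^2=2(1-\eta)\log n$. Each half-space $\{\theta^\top x\ge R\}$, with $\theta$ a Euclidean unit vector, has probability at least $n^{\eta-1}/(C\sqrt{\log n})$. By (F1), all of them contain a product, except with probability $1/n$. Then $\mathcal Z$ contains the ball of radius $R$.

The number of products inside this ball is binomial. By Stirling's formula and $eR^2\ge D$, its mean is at least
$$n\,\frac{(R^2/2)^{D/2}e^{-R^2/2}}{(D/2)!}\ \ge\ \frac{n^\eta}{C\sqrt D}\Big(\frac{eR^2}D\Big)^{D/2}\ \ge\ \frac{n^\eta}{C\sqrt D}.$$
Hence $m\ge n^{\eta/2}$ with probability at least $1-2/n$ for large $n$. Now apply Proposition 1. □

### A.6. Proof of Corollary 1: Predictions and decisions

Let $y=g(Q_0)$ and $\hat g=g(\hat Q)$. We may assume $N\ge n^2$, since $\mathsf{err}\le1$.

For $\mathsf{SQ}$, comparison with $Q_0$ gives $|\hat g-y|_2\le2|\hat y-y|_2+\sqrt{8/N}$. Since $\mathbb E|\hat y-y|_2^2\le1/N$, we get $\mathbb E\,\varepsilon(\hat Q)\le5n/\sqrt N$.

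For $\mathsf{NLL}$, the same comparison gives $D_{KL}(\hat y\|\hat g)\le D_{KL}(\hat y\|y)+n/N$. Relative entropy is at least the squared Hellinger distance and at most the chi-square divergence. Hence $W^2=\sum_j(\sqrt{\hat g_j}-\sqrt{y_j})^2$ satisfies $\mathbb EW^2\le6n/N$. As $y_j\le e^T/n$,
$$\mathbb E\,\varepsilon(\hat Q)\le n\,\mathbb E\big[2W\sqrt{e^T/n}+W^2\big]\le11\,e^{T/2}n/\sqrt N .$$

In both cases Theorem 1 gives the prediction bound. Every predicted revenue is within $r_{\max}\mathsf{err}(\hat Q)$ of the true revenue, which gives the bound on lost revenue. □

### A.7. Proof of Proposition 2: Binary features

(i) Let $b_G$ be the binary feature vector of group $G$. Let $\theta_G$ equal $2b_G-\mathbf 1$ on the binary coordinates and zero elsewhere. The boundary type $(\omega,\theta_G)$ considers exactly $G$ and chooses within it as $\omega$ does. Replace each true type $\omega$ by these boundary types, with weights $\sum_{j\in G}f_j(\omega)$. All shares are unchanged.

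(ii) Conditional on buying from $G$, any type chooses as a logit or boundary type in the continuous features. So $Q^G$ generates the conditional shares within $G$, and so does $Q_0^G$. Theorem 1 gives $Q^G=Q_0^G$. □
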